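# A Characterization of the Sets of Integral ISS Exponents for Switched and Time-varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known criteria for integral input-to-state stability (iISS) produce one iISS gain of a system, but say little about which other functions are gains. This note determines all possible sets of exponents $p>0$ for which $s^p$ is an iISS gain. For switched and time-varying systems under mild boundedness and continuity assumptions, these sets are exactly the $G_\delta$ sets of the lower limit topology. For control-affine systems whose coefficients are uniformly bounded and Lipschitz on bounded sets, they are exactly $(0,\infty)$ and the ordinary $G_\delta$ subsets of $[1,\infty)$. One planar cubic system with three modes attains each of the latter sets under a suitable switching signal. In particular, iISS cannot be interpolated between $L^p$ spaces. We also show that every iISS gain can be replaced by one of smaller order at zero.

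## I. Introduction

Integral input-to-state stability (iISS) [1] bounds the state of a system by a decaying term plus a function of the input energy $\int\chi(|u|)$. The function $\chi$ is called an iISS gain. It specifies which disturbances the system tolerates, and it enters the stability conditions for cascades [2]. The most familiar gains are the powers $\chi(s)=s^p$, which correspond to inputs in $L^p$.

For time-invariant systems, the characterizations in [3], [4] decide whether some gain exists, and [5] obtains a gain from a supply function. Haimovich and Mancilla-Aguilar [6] treat time-varying systems under an arbitrary set of switching signals. They show that a system that is uniformly asymptotically stable under zero input has the iISS gain $\max\{\alpha,\gamma\}$, where $\alpha$ is a bounded-energy bounded-state gain and $\gamma$ bounds the growth of the dynamics in the input. An extension to infinite dimensions appears in [7]. The papers [8], [9] relate iISS to nonlinear $L^p$-gain properties. For linear infinite-dimensional systems, iISS is tied to admissibility in Orlicz spaces [10], [11].

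To our knowledge, the set of all $p$ such that $s^p$ is an iISS gain has not been described for nonlinear systems. We call it the *exponent set*. For a stable finite-dimensional linear system with nonzero input matrix it equals $[1,\infty)$. One might expect it always to be an interval. For instance, every $L^2$ input is the sum of an $L^1$ input and an $L^7$ input, so a system that tolerates the last two classes might be expected to tolerate the first.

Our main contribution is a complete description of exponent sets, which shows that this expectation fails.

- For Lipschitz control-affine systems, the exponent sets are $(0,\infty)$ and the $G_\delta$ subsets of $[1,\infty)$. All of them occur for real-analytic planar systems without switching. All of them also occur for one fixed planar cubic switched system, with only the switching signal being varied (Theorem 1).
- Under the general assumptions of [6], the exponent sets are the $G_\delta$ sets of the lower limit topology. All of them occur for smooth time-invariant systems on $\mathbb R^3$ (Theorem 2).

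Thus the exponents of a system can be exactly the irrationals greater than $1$, but never exactly the rationals greater than $1$. A further contribution is that, under the assumptions of [6], no iISS gain has optimal order at zero (Theorem 3).

Several ingredients come from earlier work. Lemma 1 is a variant of the characterizations in [6], [7], and its proof follows [6]. Lemma 3 uses the chattering argument of relaxation theory. Lemma 4 uses the classical fact that every $F_\sigma$ set is the convergence set of a series of nonnegative continuous functions. Theorem 3 is modeled on Abel's observation that no series diverges most slowly.

Section II sets up the problem. Sections III and IV treat control-affine and general systems, respectively. Section V computes a disconnected exponent set under arbitrary switching, and Section VI concludes. The lemmas are proved in the Appendix.

**Notation.** The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. We write $|\cdot|$ for the Euclidean norm, $\bar B_R$ for the closed ball of radius $R$ about the origin, $\mathbb S^1$ for the unit circle, and $[v]_+=\max\{v,0\}$. A $G_\delta$ set is a countable intersection of open sets, and an $F_\sigma$ set is a countable union of closed sets. A set $W\subset(0,\infty)$ is *right-open* if for each $p\in W$ there is $\eta>0$ with $[p,p+\eta)\subset W$. The right-open sets form the lower limit topology.

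## II. Preliminaries

### A. The systems considered

We study
$$\dot x=f(t,x,u,\sigma),\qquad t\ge0,\quad x(t)\in\mathbb R^n. \tag{1}$$
Inputs $u:[0,\infty)\to\mathbb R^m$ are measurable and locally essentially bounded. A switching signal $\sigma$ takes values in an arbitrary set of modes. It is right-continuous and piecewise constant, with finitely many jumps on bounded intervals. The function $f(t,\xi,\mu,i)$ is measurable in $t$, continuous in $(\xi,\mu)$, and zero at $(\xi,\mu)=(0,0)$. The following assumption, taken from [6], is in force throughout.

**Assumption 1.** The following hold uniformly in $t$ and $i$.

- C1) $|f(t,\xi,\mu,i)|\le N(|\xi|)(1+\gamma(|\mu|))$ for some $\gamma\in\mathcal K$ and some positive nondecreasing $N$.
- C2) $f(t,\xi,\mu,i)\to f(t,\xi,0,i)$ as $\mu\to0$, uniformly for $\xi$ in bounded sets.
- C3) $f(t,\xi,0,i)$ is locally Lipschitz in $\xi$.

Time-invariant systems with finitely many locally Lipschitz modes satisfy Assumption 1 [6, Lemma 1]. Where stated, we also use the following condition, with $\gamma$ as in C1).

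- C4) For each $r$ there is $L(r)$ such that $|f(t,\xi,\mu,i)-f(t,\xi',\mu,i)|\le L(r)(1+\gamma(|\mu|))|\xi-\xi'|$ for all $\xi,\xi'\in\bar B_r$ and all $t,\mu,i$.

We call (1) *Lipschitz control-affine* if $f=f_0(t,\xi,i)+g(t,\xi,i)\mu$, where $f_0$ and $g$ are bounded and Lipschitz in $\xi$ on each ball, uniformly in $t$ and $i$. Such systems satisfy C1)–C4) with $\gamma(s)=s$.

### B. Gains and exponents

Fix a nonempty set $\mathcal S$ of switching signals. All the notions below are with respect to (w.r.t.) $\mathcal S$. An *arc* is a pair $(x,u)$ that solves (1) on a compact interval $[t_0,t_1]$ for some $\sigma\in\mathcal S$. Its length is $t_1-t_0$, and its energy for $\chi\in\mathcal K$ is
$$E_\chi=\int_{t_0}^{t_1}\chi(|u(t)|)\,dt .$$
When $\chi(s)=s^p$, we use the subscript $p$ in place of $\chi$.

**Definition 1.** A function $\chi\in\mathcal K$ is an *iISS gain* if there are $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K$ such that every arc satisfies
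$$|x(t_1)|\le\beta(|x(t_0)|,t_1-t_0)+\rho(E_\chi). \tag{2}$$
The *exponent set* consists of all $p>0$ such that $s^p$ is an iISS gain.

By C1), bounded solutions can be continued, so (2) implies forward completeness.

The system is zero-input globally uniformly asymptotically stable (0-GUAS) if (2) holds, for some $\beta\in\mathcal{KL}$, on all arcs with $u=0$. We call $\alpha\in\mathcal K$ a uniformly bounded-energy bounded-state (UBEBS) gain if there are $\alpha_1,\alpha_2\in\mathcal K$ and $c\ge0$ such that $|x(t_1)|\le\alpha_1(|x(t_0)|)+\alpha_2(E_\alpha)+c$ on all arcs.

The next proposition collects what we need from Theorem 1, Lemma 2 and Proposition 1 of [6].

**Proposition 1.**

a) If (1) is 0-GUAS and $\alpha$ is a UBEBS gain, then $\max\{\alpha,\gamma\}$ is an iISS gain.

b) A function $\chi\in\mathcal K$ is an iISS gain if some $\alpha\in\mathcal K_\infty$ has the following two properties:

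- Every arc satisfies $|x(t_1)|\le\alpha(\max\{|x(t_0)|,E_\chi\})$.
- For all $r\ge\varepsilon>0$ there is $T$ such that $|x(t_1)|\le\varepsilon+\alpha(E_\chi)$ whenever $|x(t_0)|\le r$ and $t_1-t_0\ge T$.

c) If $\chi$ is an iISS gain, $\sigma\in\mathcal S$ and $\int_0^\infty\chi(|u|)<\infty$, then $x(t)\to0$.

### C. A test for iISS gains

For $0<r<R$, define the crossing cost
$$c_\chi(r,R)=\inf\{E_\chi:\ \text{arcs with } |x(t_0)|\le r,\ |x(t_1)|\ge R\},$$
with $\inf\emptyset=\infty$. It is nonincreasing in $r$ and nondecreasing in $R$. Splitting arcs gives
$$c_\chi(r,R')\ge c_\chi(r,R)+c_\chi(R,R'),\qquad r<R<R'. \tag{3}$$
Consider two conditions on $\chi$.

- **(B)** For every $r>0$, $c_\chi(r,R)\to\infty$ as $R\to\infty$.
- **(L)** For all $R,\varepsilon>0$ there are $T,\delta>0$ with the following property. An arc in $\bar B_R$ with $E_\chi\le\delta$ satisfies $|x(t_1)|\le\varepsilon$ if its length is $T$, and also if its length is at most $T$ and $|x(t_0)|\le\delta$.

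By (3), condition (B) holds as soon as there is a fixed $\delta>0$ such that every $r\in\mathbb N$ admits an $R$ with $c_\chi(r,R)\ge\delta$.

**Lemma 1.** Let $\chi\in\mathcal K$.

a) $\chi$ is an iISS gain if and only if it satisfies (B) and (L).

b) Suppose $\chi_0(s)=O(\chi(s))$ as $s\to\infty$, where either $\chi_0$ is an iISS gain, or $\chi_0=\gamma$ and (1) is 0-GUAS. Then $\chi$ is an iISS gain if and only if it satisfies (B).

## III. Exponent Sets of Control-affine Systems

Let $\Sigma$ be the planar system with scalar input and the three modes
$$
\begin{aligned}
1:&\quad \dot x_1=(1+x_2^2)(u-x_1), &\dot x_2&=-\tfrac12(1+x_2^2)x_2,\\
2:&\quad \dot x_1=-x_1, &\dot x_2&=(x_1+u-1)x_2,\\
3:&\quad \dot x_1=-(1+x_2^2)x_1, &\dot x_2&=-\tfrac12(1+x_2^2)x_2.
\end{aligned}
$$

**Theorem 1.** For $P\subset(0,\infty)$, the following are equivalent.

a) $P$ is the exponent set of some Lipschitz control-affine system w.r.t. some $\mathcal S$.

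b) Either $P=(0,\infty)$, or $P$ is a $G_\delta$ subset of $[1,\infty)$.

c) $P$ is the exponent set of a real-analytic, time-invariant, non-switched control-affine system with $n=2$ and $m=1$.

d) $P$ is the exponent set of $\Sigma$ w.r.t. $\{\sigma\}$ for some switching signal $\sigma$.

Each of c) and d) clearly implies a). The other implications are proved in the next two subsections.

### A. Necessity, and realization without switching

We need three lemmas. The first says that crossing a sufficiently wide annulus remains costly when very small or very large input values are discounted.

**Lemma 2.** Let (1) be any system satisfying Assumption 1, let $\chi$ be an iISS gain, and let $r>0$.

a) There are $R>r$ and $K\ge1$ such that $c_{\chi_K}(r,R)\ge2$, where $\chi_K=\min\{\chi,K\chi^2\}$.

b) If C4) holds and $\gamma(s)=O(\chi(s))$ as $s\to\infty$, the same is true with $\chi_K=\min\{\chi,K\chi^2,K(1+\gamma)\}$.

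**Lemma 3.** If a Lipschitz control-affine system has an exponent $p<1$, then there is $\beta\in\mathcal{KL}$ such that $|x(t_1)|\le\beta(|x(t_0)|,t_1-t_0)$ on all arcs, whatever the input.

For $\theta\in\mathbb S^1$, put $\lambda(\theta)=|\theta_2/\theta_1|\in[0,\infty]$.

**Lemma 4.** For every $F_\sigma$ set $F\subset(0,\infty)$ there are real-analytic $a,h:\mathbb R^2\to(0,\infty)$ such that, for all $p>0$ and $\theta\in\mathbb S^1$, the function $w_p=h^p/a$ satisfies
$$\int_0^\infty w_p(e^y\theta)\,dy<\infty\iff p=\lambda(\theta)\ \text{ and }\ p\in F.$$

We also use the following form of Dini's theorem. If lower semicontinuous functions on $\mathbb S^1$ increase pointwise to $+\infty$, then they do so uniformly.

*Proof of a) ⇒ b).* We may assume $P\neq\emptyset$, so that the system is 0-GUAS. If $P$ contains some $p<1$, then $P=(0,\infty)$ by Lemma 3. Assume therefore that $P\subset[1,\infty)$. For $r\in\mathbb N$, define
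$$W_r=\{q>0:\ c_q(r,R)\ge1\text{ for some }R>r\}. \tag{4}$$
Let $p\in P$ with $p>1$, and take $R$ and $K$ from Lemma 2b). For all $q$ near $p$,
$$\min\{s^p,Ks^{2p},K(1+s)\}\le2s^q\qquad\forall s\ge0 .$$
Indeed, if $(1+p)/2\le q\le3p/2$, the inequality holds outside a compact subinterval of $(0,\infty)$ that does not depend on $q$. On that subinterval, $s^q\to s^p$ uniformly as $q\to p$.

It follows that $p$ is an interior point of every $W_r$. Conversely, if $q>1$ belongs to every $W_r$, then $s^q$ satisfies (B), and $q\in P$ by Lemma 1b). Hence
$$P\cap(1,\infty)=(1,\infty)\cap\bigcap_{r\in\mathbb N}\operatorname{int}W_r .$$
This is a $G_\delta$ set, and it remains one if the point $1$ is added. ∎

*Proof of b) ⇒ c).* For $P=(0,\infty)$, take $\dot x=-x$. Otherwise apply Lemma 4 to $F=[1,\infty)\setminus P$ and consider
$$\dot x=a(x)\Big(\frac{u}{h(x)}-1\Big)x .$$
This system is 0-GUAS and leaves every ray invariant. Write $x=e^y\theta$. For $p\ge1$ we have $\dot y=a(u/h-1)\le a|u/h|^p$, so $w_p\dot y\le|u|^p$. Therefore
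$$c_p(r,R)\ge\min_{\theta\in\mathbb S^1}\int_{\log r}^{\log R}w_p(e^y\theta)\,dy .$$
If $p\in P$, the integral diverges on every ray as $R\to\infty$. Dini's theorem gives (B), and $p$ is an exponent by Lemma 1b).

The input $u=2h(x)$ gives $\dot y=a$. It takes $\theta$ to arbitrarily distant points of its ray, with $E_p\le2^p\int_0^\infty w_p(e^y\theta)\,dy$. For $p\in F$ and $\lambda(\theta)=p$ this bound is finite, so (B) fails. By Lemma 3, these unbounded motions also exclude every $p<1$. ∎

### B. Realization by switching

With $u=0$ and any switching signal, $\Sigma$ satisfies $|x_1(t)|\le|x_1(0)|e^{-t}$ and $\frac{d}{dt}|x_2|\le(|x_1|-\frac12)|x_2|$. Hence $|x(t)|\le|x(0)|e^{|x(0)|-t/2}$, and $\Sigma$ is 0-GUAS w.r.t. every $\mathcal S$. By Lemma 1b), a number $p\ge1$ is an exponent exactly when $s^p$ satisfies (B).

Each mode can be integrated explicitly. Write $z=x_2^2$, $X=x_1(0)$ and $Z=z(0)$. In mode 1, and in mode 3 with $u$ replaced by $0$,
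$$z(t)=\frac{Z}{d(t)},\qquad x_1(t)=\frac{X+\int_0^t\dot d(s)u(s)\,ds}{d(t)},\qquad d(t)=1+(1+Z)(e^t-1). \tag{5}$$
For $0<t\le1$ we have $1+(1+Z)t\le d(t)\le1+2(1+Z)t$, and therefore
$$z(t)\le\min\{Z,1/t\},\qquad |x_1(t)|\le|X|+e\min\{1+Z,1/t\}\int_0^t|u|, \tag{6}$$
$$Z\ge1/t\quad\Longrightarrow\quad d(t)\ge2\ \text{ and }\ z(t)\ge1/(5t). \tag{7}$$
In mode 2,
$$x_1(t)=Xe^{-t},\qquad z(t)=Z\exp\Big(2X(1-e^{-t})-2t+2\int_0^tu\Big). \tag{8}$$
If $p\ge1$ and $E_p\le1$, Hölder's inequality gives $\int_0^t|u|\le t^{1-1/p}$. In mode 2 this yields
$$|x(t)|\le|x(0)|\exp\big(|X|-t+t^{1-1/p}\big). \tag{9}$$

Our signals will be sequences of *periods*. A period is a time interval of constant mode, and it has length at most $1$ if the mode is 1 or 3. By (6) and (9), an arc with $E_p\le1$, $p\geq 1$, contained in one period satisfies
$$|x(t_1)|\le\Psi(|x(t_0)|),\qquad\Psi(s):=se^{s+1}+e(1+s^2). \tag{10}$$
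We write $\Psi^k$ for the $k$-fold iterate of $\Psi$.

Given $\lambda\ge1$ and $T\ge30$, set
$$U=\frac{T^{1-1/\lambda}}{\log T},\qquad\tau=e^{-U}T^{-3\lambda},\qquad\tau'=\tfrac15e^{-2T}T^{-3\lambda},\qquad\hat T=\frac{\tau^{-1/\lambda}}{8\log T}.$$
Since $8\log T\le T$,
$$\hat T\ge e^{U/\lambda}T^2,\qquad1/\tau\le\hat T^{2\lambda}. \tag{11}$$
The *stage* with parameter $T$ consists of the following four periods.

| Period | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Mode | 2 | 3 | 2 | 1 |
| Length | $T$ | $\tau'$ | $T$ | $\tau$ |

For each $j\in\mathbb N$, fix $T_j\ge\max\{30,j\}$ such that $e^{2T}\ge5T^{3j}$ for all $T\ge T_j$. For $1\le\lambda\le j$, the *block* $(j,\lambda,k)$ consists of $k$ consecutive stages. The first has parameter $T_j$, and a stage with parameter $T$ is followed by one with parameter $\hat T$.

To keep the state large through a stage, the input must supply a long, weak push in period 3 and a short, strong push in period 4. The first is too expensive in $L^p$ when $p<\lambda$, and the second is too expensive when $p>\lambda$. The next lemma makes this precise.

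**Lemma 5.**

a) On the block $(j,\lambda,k)$ there is a step input with $E_\lambda<2$ that takes $(4T_j,1)$ to a state of norm at least $30^{2^k}$. The heights and lengths of its steps are continuous in $\lambda$.

b) Let $F\subset[1,j]$ be compact, $p\in[1,\infty)\setminus F$ and $r\ge1$. There is $T^*$ with the following property. Suppose that an arc with $E_p\le1$ starts with $|x(t_0)|\le r$ in a block $(j,\lambda,k)$, where $\lambda\in F$. Suppose that, within this block, it covers a whole stage with parameter $T\ge T^*$ and the first period of the next stage. Then $|x|\le1$ at the end of that period.

*Proof of b) ⇒ d).* For $P=(0,\infty)$, take $\sigma\equiv3$. All the other signals below use mode 2, in which a large input produces an arbitrarily large state. By Lemma 3, they have no exponent $p<1$. For $P=[1,\infty)$, take $\sigma\equiv2$ and use (10).

In the remaining case, write $[1,\infty)\setminus P=\bigcup_jF_j$ with $F_j\subset[1,j]$ compact, and let $\Lambda_j$ be a countable dense subset of $F_j$. List all blocks $(j,\lambda,k)$ with $j,k\in\mathbb N$ and $\lambda\in\Lambda_j$. The signal $\sigma$ runs through this list, and after the $i$th block it inserts one period of mode 2, called the $i$th *pause*.

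Let $n_i$ be the number of periods before the $i$th pause, and put $s_i=\Psi^{n_i}(i)$. Choose the length $b_i\ge1$ of this pause so that
$$s_i\exp\big(s_i-b_i+b_i^{1-1/i}\big)\le1. \tag{12}$$
Every stage lasts at least $60$ time units, so the periods do not accumulate and $\sigma$ is a switching signal.

Let $p\in F_j$. For each $k$, the input of Lemma 5a) has $E_p<2$ if $\lambda\in\Lambda_j$ is close enough to $p$. The initial state does not depend on $k$. Hence (B) fails and $p$ is not an exponent.

Now let $p\in P$ and $r\ge1$, and consider only arcs with $E_p\le1$. Call the end of a period a *reset* if $|x|\le1$ there.

*Step 1.* For each $r'\ge1$ there is $\ell(r')$ such that an arc starting in a block with $|x|\le r'$ has a reset, or reaches the end of that block, within $\ell(r')$ periods, provided it lasts that long.

To see this, note that the second or third period met in the block is a complete period of mode 2. It has length at least $j$ and is entered with $|x|\le\Psi^2(r')$. By (9), it ends in a reset if $j$ exceeds some $j_0(r',p)$. For each of the finitely many smaller $j$, apply Lemma 5b) with $F=F_j$. By (11), the number of stages of a block with $T<T^*$ is bounded independently of $\lambda$ and $k$. This proves Step 1.

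*Step 2.* Fix an integer $i_0\ge\max\{r,p\}$, and let $|x(t_0)|\le r$. By (9), (10) and (12), every pause of index $i\ge i_0$ that the arc covers ends in a reset. An arc starting before pause $i_0$ therefore has a reset within $n_{i_0}+1$ periods. An arc starting later is in a block, with $|x|\le\Psi(r)$, after at most one period. By Step 1, it has a reset within $\ell(\Psi(r))+2$ periods.

Let $\ell^*$ be the larger of these two numbers. Restarting the argument at each reset and using (10), we obtain $|x|\le\Psi^{\ell^*}(r)$ along the whole arc. Thus $c_p(r,R)\ge1$ for $R>\Psi^{\ell^*}(r)$. So (B) holds and $p$ is an exponent. ∎

## IV. Exponent Sets and Gains of General Systems

Without the control-affine structure, more exponent sets occur.

**Theorem 2.** For $P\subset(0,\infty)$, the following are equivalent.

a) $P$ is the exponent set, w.r.t. some $\mathcal S$, of a system satisfying Assumption 1.

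b) $P$ is a countable intersection of right-open sets.

c) $P$ is the exponent set of a $C^\infty$, time-invariant, non-switched system with $n=3$ and $m=1$.

*Proof.* Clearly c) implies a).

*a) ⇒ b).* Let $W_r$ be as in (4), and let $W_r^\circ$ be its largest right-open subset. For $p\in P$, take $R$ and $K$ from Lemma 2a). If $q\ge p$ is close enough to $p$, then
$$\min\{s^p,Ks^{2p}\}\le2s^q\qquad\forall s\ge0 .$$
This is clear for $s\ge1$. It holds for $s\le K^{-2/p}$ when $q\le3p/2$, and on the interval in between by uniform convergence. Hence $P\subset W_r^\circ$.

The set $Q=\bigcup_{p\in P}[p,\infty)$ is right-open. By Lemma 1b), a point of $Q$ that lies in every $W_r$ belongs to $P$. Therefore $P=Q\cap\bigcap_rW_r^\circ$.

*b) ⇒ c).* We proceed in four steps.

*Step 1: the system.* Write $(0,\infty)\setminus P=\bigcup_jC_j$, where the sets $C_j$ increase and have right-open complements. Let $F=\bigcup_j\bar C_j$, with ordinary closures in $(0,\infty)$, and let $D=F\cap P$.

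For $q\in P$ and each $j$, some interval $[q,q+\eta)$ misses $C_j$. For fixed $j$, the intervals $(q,q+\eta)$ attached to distinct points of $\bar C_j\cap P$ are disjoint. Hence $D$ is countable.

Take $a$ and $h$ from Lemma 4 for the set $F$. A planar system built from these weights would lose all exponents in $F$. We restore those in $D$ by adding gates, which a third state variable must open.

List $D$ as $q_1,q_2,\dots$, with each element repeated infinitely often. Choose smooth functions $\omega_k:\mathbb S^1\to[0,1]$ such that

- $\omega_k=1$ on an open neighborhood $O_k$ of $\lambda^{-1}(q_k)$;
- $\omega_k(\theta)=0$ whenever $\lambda(\theta)\in C_k\cap(q_k,\infty)$.

This is possible because some interval $[q_k,q_k+\eta)$ misses $C_k$. If $D=\emptyset$, set instead $\omega_k=0$ and $q_k=1$.

Let $\psi,\zeta:\mathbb R\to[0,1]$ be smooth. Require $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Require $\zeta=1$ on $[-\frac12,\frac12]$ and $\zeta=0$ outside $(-1,1)$. For $x=e^y\theta\in\mathbb R^2$ and $v\in\mathbb R$, define
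$$G=1-(1-\psi(2v))\sum_{k\ge1}\omega_k(\theta)\,\zeta(8(y-4k)),\qquad J=\psi(u)\sum_{k\ge1}\zeta(y-4k)\,|u|^{q_k},$$
and consider
$$\dot x=a(x)\big[2\psi(u/h(x))\,G-1\big]x,\qquad\dot v=-a(x)v+(1-v)J .$$
The sums are locally finite and vanish for $|x|\le1$, so the system is smooth. We have $0\le G\le1$, the direction $\theta$ is constant along solutions, and $|v|\le\max\{1,|v(t_0)|\}$. Since $\psi(s)\le|2s|^p$, for every $p>0$ we also have
$$\dot y\le a,\qquad w_p\dot y\le2^p|u|^p. \tag{13}$$

*Step 2: every $p>0$ satisfies (L).* On $\bar B_R$ we have $a\ge a_0>0$ and $\dot y\le-a_0+C|u|^p$ for some constant $C$. An arc in $\bar B_R$ with $E_p\le1$ thus satisfies
$$|x(t)|\le e^{C-a_0(t-t_0)}|x(t_0)| .$$
So $|x|\le1$ after a time depending only on $R$ and $p$, and throughout the arc if $|x(t_0)|\le e^{-C}$. While $|x|\le1$ we have $\dot v=-av$. Condition (L) follows. By Lemma 1a), it remains to decide (B).

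*Step 3: (B) holds for $p\in P$.* Consider an arc that starts in $\bar B_r$, $r\ge1$, has direction $\theta$, and reaches $y=Y$. Since $|v|\le r$, it suffices to show that its energy tends to infinity with $Y$, uniformly over such arcs. By (13),
$$E_p\ge I_Y(\theta):=2^{-p}\int_{\log r}^Yw_p(e^y\theta)\,dy .$$
If $p\notin F$, Lemma 4 and Dini's theorem finish the argument.

Suppose that $p\in D$. Let $\nu_Y(\theta)$ be the number of indices $k$ such that
$$q_k=p,\qquad\theta\in O_k,\qquad2\log r\le4k-3,\qquad4k\le Y .$$
Fix such a $k$. Let $s_1$ be the first time at which $y=4k$, and let $s_0$ be the last earlier time at which $y=4k-3$. By (13), the integral of $a$ over any time interval is at least the increment of $y$. Since $\frac d{dt}[v-1]_+\le-a[v-1]_+$,
$$v(s_0)\le1+re^{-(4k-3-\log r)}\le2 .$$
On $[s_0,s_1]$ we have $J\le|u|^p$ and $\frac d{dt}[v]_+\le-a[v]_++J$. Hence
$$v(s_1)\le2e^{-3}+\int_{s_0}^{s_1}|u|^p .$$
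Moreover $v(s_1)\ge\frac14$. Otherwise $G=0$ and $\dot y<0$ just before $s_1$, contrary to the definition of $s_1$. Therefore $\int_{s_0}^{s_1}|u|^p\ge\frac18$.

These time intervals are disjoint for distinct $k$, so $E_p\ge\max\{I_Y(\theta),\nu_Y(\theta)/8\}$. This bound is lower semicontinuous in $\theta$ and nondecreasing in $Y$. Its first entry tends to infinity when $\lambda(\theta)\ne p$, and its second does so when $\lambda(\theta)=p$. Dini's theorem gives (B).

*Step 4: (B) fails for $p\notin P$.* Choose $j$ with $p\in C_j$, and $\theta$ with $\lambda(\theta)=p$. Start at $y=4j-2$, $v=0$, so that $v$ stays in $[0,1]$. Apply $u=h(x)$, which gives $\dot y=a$ as long as $G=1$.

Only gates $k\ge j$ with $\omega_k(\theta)>0$ can interfere. For such $k$ we have $q_k>p$, because $p\in C_k$ and $q_k\in P$. On reaching $y=4k-\frac14$, apply a pulse of height $A$ and duration $3A^{-q_k}$. As $A\to\infty$, its energy $3A^{p-q_k}$ and the displacement of $y$ tend to zero, while the final value of $v$ has lower limit at least $1-e^{-3}$. Choose $A$ so large that $\dot y=a$ during the pulse, the pulse has energy at most $2^{-k}$, and it ends with $v\ge0.9$.

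Then resume $u=h(x)$. While $v\ge\frac12$ we have $G=1$, $\dot y=a$ and $\dot v\ge-av$. Thus $v\ge0.9e^{-3/8}>\frac12$ until the state leaves the gate at $y=4k+\frac18$.

In this way $y$ becomes arbitrarily large, with
$$E_p\le1+\int_0^\infty w_p(e^y\theta)\,dy .$$
The right-hand side is finite by Lemma 4, since $p\in F$. ∎

**Corollary 1.** Under suitable switching signals, the exponent set of $\Sigma$ can be the set of primes, any Cantor set in $[1,\infty)$, or the set of irrationals greater than $1$. Under Assumption 1, an exponent set that is dense in an open interval contains a dense $G_\delta$ subset of that interval. In particular, it cannot coincide there with the rationals.

*Proof.* The three sets are $G_\delta$, so Theorem 1 applies. If a right-open set is dense in an interval, then so is its interior. The second assertion now follows from Theorem 2 and Baire's theorem. ∎

**Remark 1.** The lower limit topology in Theorem 2 cannot be replaced by the ordinary one. Take the complement of a Cantor set $C\subset[2,3]$ and add the left endpoints of the gaps of $C$. The resulting set is right-open. Its intersection with $C$ is countable and dense in $C$, so it is not an ordinary $G_\delta$ set. ∘

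Lemma 2 also has a consequence for gains that are not powers.

**Theorem 3.** Let Assumption 1 hold and let $\chi$ be an iISS gain.

a) There is an iISS gain $\tilde\chi\le\chi$ with $\tilde\chi(s)/\chi(s)\to0$ as $s\to0$.

b) If C4) holds and $\gamma(s)/\chi(s)\to0$ as $s\to\infty$, then $\tilde\chi$ can be chosen so that also $\tilde\chi(s)/\chi(s)\to0$ as $s\to\infty$.

*Proof.* Apply the corresponding part of Lemma 2 repeatedly. This gives radii $r_k\uparrow\infty$ and constants $K_k$ with $c_{\chi_{K_k}}(r_k,r_{k+1})\ge2$. Put
$$\tilde\chi=\sup_{k\ge1}\chi_{K_k}/k .$$
The $k$th term is at most $\chi/k$. So the finite maxima converge locally uniformly, and the supremum is attained at each point. Hence $\tilde\chi\in\mathcal K$ and $\tilde\chi\le\chi$.

Each ratio $\chi_{K_k}/\chi$ tends to zero at zero. In case b), $\chi$ is unbounded, so these ratios also tend to zero at infinity. The bound $\chi/k$ on the $k$th term then gives the same limits for $\tilde\chi/\chi$.

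Since $c_{\tilde\chi}(r_k,r_{k+1})\ge2/k$, inequality (3) gives (B). Finally, $\tilde\chi\ge\chi_{K_1}$. At infinity we thus have $\chi=O(\tilde\chi)$ in case a) and $\gamma=O(\tilde\chi)$ in case b). Lemma 1b) applies. ∎

**Remark 2.** In b), the growth hypothesis cannot be weakened to $\gamma=O(\chi)$. The system $\dot x=-x+u$ has the gain $\chi(s)=\gamma(s)=s$. Pulses of height $A$ and duration $1/A$ show that none of its gains is $o(s)$ at infinity. ∘

## V. Example

Gaps in the exponent set do not require special switching signals. Let $\mathcal S$ contain all switching signals for the two planar modes
$$1:\ \ \dot x=(1+x_2^2)^2(e_1u-x),\qquad\qquad2:\ \ \dot x=e_2u-\frac{x}{1+x_1^2},$$
where $e_1,e_2$ are the coordinate vectors. With $u=0$ we have $\frac d{dt}|x|\le-|x|/(1+|x|^2)$, so the system is 0-GUAS. We show that its exponent set is
$$[1,\,4-2\sqrt2]\ \cup\ [4+2\sqrt2,\,\infty). \tag{14}$$
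For $p\ge1$, put $\vartheta=1/p$ and $\kappa=8\vartheta(1-\vartheta)$. Then $p$ belongs to (14) exactly when $\kappa\le1$.

Suppose that $\kappa\le1$. Consider an arc with $|x(t_0)|\le r$ and $E_p\le\delta^p$, where $\delta=1/32$. Let $X_i$ be the maximum of $(1+x_i^2)^{1/2}$ along it. In both modes,
$$\tfrac d{dt}|x_1|^p\le X_2^4|u|^p,\qquad\tfrac d{dt}|x_2|\le|u|-|x_2|/X_1^2,$$
the first by Young's inequality. Integration and Hölder's inequality give
$$X_1\le1+r+\delta X_2^{4\vartheta},\qquad X_2\le1+r+\delta X_1^{2(1-\vartheta)} .$$
Consequently $X_1\le1+r+\frac12\big((1+r)^4+X_1^\kappa\big)$. As $X_1^\kappa\le X_1$, both $X_1$ and $X_2$ are bounded in terms of $r$. So (B) holds, and $p$ is an exponent by Lemma 1b).

Suppose that $\kappa>1$. Start with $x_1\ge0$ and $x_2=Y\ge1$, let $0<\varepsilon\le1$, and perform the following cycle.

1. Run mode 1 for time $\tau=(1+Y^2)^{-2}$ with $u=\varepsilon\tau^{-\vartheta}$. During this time $x_2\ge Y/e$, so $(1+x_2^2)^2\ge e^{-4}/\tau$. The final value $X$ of $x_1$ satisfies $X\ge c\varepsilon Y^{4\vartheta}$, where $c=1-\exp(-e^{-4})$.
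2. Run mode 2 for time $T=(1+X^2)/4$ with $u=\varepsilon T^{-\vartheta}$. Since $\frac d{dt}x_1^2\ge-2$, we have $1+x_1^2\ge2T$ throughout. The final value of $x_2$ is at least $e^{-1/2}\varepsilon T^{1-\vartheta}\ge c'\varepsilon^3Y^\kappa$, where $c'=c^2e^{-1/2}/4$.

The cycle has energy $2\varepsilon^p$. For large $Y$ we may take $\varepsilon^3=2Y^{1-\kappa}/c'$, and then the cycle at least doubles $x_2$. Under repetition the energies decrease geometrically, and each cycle lasts at least $1/4$. We obtain a switching signal and an $L^p$ input with an unbounded solution, so $p$ is not an exponent. Lemma 3 now excludes every $p<1$, which proves (14).

By Proposition 1c), the state of this system converges to zero for every input in $L^1$ or in $L^7$, whatever the switching. Yet some $L^2$ input and switching signal make it unbounded. Since $\min\{s,s^7\}\le s^2$, the example also shows that the minimum of two iISS gains need not be an iISS gain.

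## VI. Conclusions

We have characterized the sets of exponents $p$ for which $s^p$ is an iISS gain, both under Assumption 1 and for Lipschitz control-affine systems. In the second class, the switching signal of a single cubic system can produce every possible set. The example shows that robustness to two $L^p$ classes of inputs need not extend to an intermediate class. For gains that are not powers we have proved an improvement theorem, but not a classification.

## Appendix

### A. Proof of Lemma 1

If $\chi$ is an iISS gain, an arc with $|x(t_0)|\le r$ and $E_\chi\le E$ satisfies $|x(t_1)|\le\beta(r,0)+\rho(E)$. This gives (B).

Let $\chi_0$ be an iISS gain with $\chi_0=O(\chi)$ at infinity. For each $\eta>0$ there is $C_\eta$ with $\chi_0\le\eta+C_\eta\chi$. Hence
$$|x(t_1)|\le\beta(|x(t_0)|,t_1-t_0)+\rho\big(\eta(t_1-t_0)+C_\eta E_\chi\big).$$
Choose $T$ with $\beta(R,T)\le\varepsilon/2$. Then choose $\eta$, and after it $\delta$, so that $\rho(\eta T+C_\eta\delta)\le\varepsilon/2$ and $\beta(\delta,0)\le\varepsilon/2$. This proves (L) for $\chi$. The case $\chi_0=\chi$ completes the necessity in a).

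Now assume (B). The function
$$M(s)=\sup\{|x(t_1)|:\ |x(t_0)|\le s,\ E_\chi\le s\}$$
is finite and nondecreasing. Assume also (L), and apply it with $R=M(1)$. If $s\le\min\{1,\delta\}$, then $M(s)\le\varepsilon$: for arcs longer than $T$, apply (L) to the last $T$ time units. Thus $M(s)\to0$ as $s\to0$, and $M\le\alpha$ for some $\alpha\in\mathcal K_\infty$. This gives the first property in Proposition 1b).

For the second, let $|x(t_0)|\le r$. If $E_\chi\ge r$, then $|x(t_1)|\le\alpha(E_\chi)$. Otherwise the arc lies in $\bar B_{\alpha(r)}$. Take $T$ and $\delta$ from (L) for the pair $(\alpha(r),\alpha^{-1}(\varepsilon))$. If the length of the arc is at least $T\lceil r/\delta\rceil$, some subarc of length $T$ has energy at most $\delta$. That subarc ends with $|x|\le\alpha^{-1}(\varepsilon)$, so $|x(t_1)|\le\varepsilon+\alpha(E_\chi)$. This proves a) and the first case of b).

In the second case of b), we have $1+\gamma\le C(1+\chi)$ for some $C$, so C1) holds with $\chi$ in place of $\gamma$. Under (B), the function $M$ is bounded by a $\mathcal K_\infty$ function plus a constant, so $\chi$ is a UBEBS gain. Proposition 1a) shows that it is an iISS gain. ∎

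### B. Proof of Lemma 2

Let $\beta$ and $\rho$ be as in (2). Put
$$R=\max\{r,\beta(r,0),1\}+\rho(3)+2,$$
choose $T$ with $\beta(R,T)\le1$, and let $K\ge\max\{1,T\}$.

Suppose that an arc has $|x(t_0)|\le r$, $|x(t_1)|\ge R$ and $E_{\chi_K}<2$. Stop it when $|x|$ first equals $R$. If it is then longer than $T$, keep only its last $T$ time units. The resulting arc lies in $\bar B_R$, has length at most $T$, and satisfies
$$|x(t_1)|=R,\qquad\beta(|x(t_0)|,t_1-t_0)+\rho(3)\le R-2. \tag{15}$$

a) Since $\chi\le\min\{\chi,K\chi^2\}+1/K$, we have $E_\chi\le3$. Then (2) contradicts (15).

b) Let $\Omega$ be the set of times at which $\chi_K(|u|)=K(1+\gamma(|u|))$. Let $\tilde u$ equal $0$ on $\Omega$ and $u$ elsewhere. Then
$$\int_\Omega(1+\gamma(|u|))\le2/K,\qquad\int_{t_0}^{t_1}\chi(|\tilde u|)\le3 .$$
Let $\tilde x$ be the solution with input $\tilde u$, the same switching signal, and $\tilde x(t_0)=x(t_0)$. By (2) and (15), $|\tilde x(t_1)|\le R-2$. Both solutions stay in $\bar B_{R'}$, where $R'=R+\beta(R,0)+\rho(3)$.

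Choose $C$ with $1+\gamma\le C(1+\chi)$. Suppressing $t$ and $\sigma$, write
$$f(x,u)-f(\tilde x,\tilde u)=[f(x,u)-f(x,\tilde u)]+[f(x,\tilde u)-f(\tilde x,\tilde u)].$$
The first bracket vanishes off $\Omega$, and its norm is at most $2N(R)(1+\gamma(|u|))$ on $\Omega$. Applying C4) to the second bracket and using Gronwall's inequality gives
$$|x(t_1)-\tilde x(t_1)|\le\frac{4N(R)}{K}\,e^{L(R')C(T+3)} .$$
The right-hand side is less than $2$ once $K$ exceeds a threshold that does not depend on the arc. This contradicts $|x(t_1)|=R$. ∎

### C. Proof of Lemma 3

Fix an arc and an integer $M\ge1$. Divide $[t_0,t_1]$ into $k$ equal parts. Let $\phi_k=M$ on the initial fraction $1/M$ of each part, and $\phi_k=0$ elsewhere. For every bounded measurable $v$, the integrals $\int_{t_0}^t(\phi_k-1)v$ tend to zero uniformly in $t$ as $k\to\infty$.

The inputs $u_k=\phi_ku$ are uniformly essentially bounded, and
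$$\int|u_k|^p=M^{p-1}\int\phi_k|u|^p\longrightarrow M^{p-1}E_p .$$
Let $x_k$ be the corresponding solutions, with the same initial state and switching signal as $x$. By (2) they are uniformly bounded. Suppressing $t$ and $\sigma$,
$$x_k(t)-x(t)=\int_{t_0}^t[f(x_k,u_k)-f(x,u_k)]+\int_{t_0}^t(\phi_k-1)g(x)u .$$
Gronwall's inequality gives $x_k\to x$ uniformly. Passing to the limit in (2),
$$|x(t_1)|\le\beta(|x(t_0)|,t_1-t_0)+\rho(M^{p-1}E_p).$$
Now let $M\to\infty$. ∎

### D. Proof of Lemma 4

Write $\lambda^{-1}(F)$ as an increasing union of compact sets $Z_j\subset\mathbb S^1$. The indicator of each open set $\mathbb S^1\setminus Z_j$ is the sum of a series of nonnegative continuous functions. List the terms of all these series as $\varepsilon_1,\varepsilon_2,\dots$. Then $\sum_k\varepsilon_k(\theta)$ counts the indices $j$ with $\theta\notin Z_j$. It is finite exactly when $\lambda(\theta)\in F$.

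Let $b\ge0$ be continuous, with support in $[0,1]$ and integral $1$. For $y\ge1$, set
$$\varphi(y,\theta)=y^{-2}+\sum_{k\ge1}b(y-k)\varepsilon_k(\theta),$$
$$h_0(e^y\theta)=e^{y\sin y},\qquad a_0(e^y\theta)=\frac{\exp\big(\min\{y,\lambda(\theta)\}\,y\sin y\big)}{\varphi(y,\theta)} .$$
These functions are continuous and positive. Extend $\log a_0$ and $\log h_0$ continuously to $\mathbb R^2$.

By Whitney's approximation theorem [12], every continuous real function on $\mathbb R^2$ is within uniform distance $1$ of a real-analytic function. Choose $\log a$ and $\log h$ in this way. For fixed $p$ and $y\ge1$, the function $w_p(e^y\theta)$ then lies between two positive constant multiples of
$$\varphi(y,\theta)\exp\big((p-\min\{y,\lambda(\theta)\})\,y\sin y\big).$$

If $p=\lambda(\theta)$, this expression equals $\varphi$ for large $y$. It is therefore integrable exactly when $p\in F$.

If $p\ne\lambda(\theta)$, then for large $y$ the factor $p-\min\{y,\lambda(\theta)\}$ has constant sign and modulus at least some $\eta>0$. The expression is then at least $y^{-2}e^{\eta y/2}$ on infinitely many disjoint intervals of length $2\pi/3$. Its integral diverges. ∎

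### E. Proof of Lemma 5

a) In the four periods of a stage, apply the constant inputs $0$, $0$, $U/T$ and $8\hat T$. Suppose that the stage begins with $x_1\ge4T$ and $z\ge1$. Then $x_1$ stays positive, and:

- after period 1, $z\ge e^{4T}\ge1/\tau'$, by (8) and the choice of $T_j$;
- after period 2, $z\ge e^{2T}T^{3\lambda}$, by (7);
- after period 3, $z\ge e^{2U}T^{3\lambda}\ge1/\tau$, by (8);
- after period 4, $z\ge1/(5\tau)\ge1$ and $x_1\ge8\hat T(1-1/d(\tau))\ge4\hat T$, by (5) and (7).

So the hypothesis holds again at the next stage. Since $\hat T\ge T^2$, the final norm is at least $30^{2^k}$.

Periods 3 and 4 each contribute $(\log T)^{-\lambda}\le1/\log T$ to $E_\lambda$, and $\log T$ at least doubles from one stage to the next. Hence $E_\lambda\le4/\log30<2$. Continuity in $\lambda$ is clear from the formulas.

b) The quantity $|x_1|$ can increase only in mode 1. By (6), the period in which the arc starts adds at most $e(1+r^2)$ to it. Each later period of mode 1 adds at most $e$ divided by its length. By (11), at the start of the stage in question,
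$$|x_1|\le r+e(1+r^2)+2eT^{2j}.$$
For large $T$, it follows from (8) that $|x_1|\le1$ after period 1, and hence also throughout periods 2 and 3.

After period 2 we have $z\le1/\tau'$, by (6). After period 3, formula (8) gives
$$z\le Z^*:=5T^{3\lambda}\exp\big(2+2T^{1-1/p}\big).$$
In period 4 we have $\int|u|\le\tau^{1-1/p}\le1$. By (6) and (11), at its end
$$z\le\hat T^{2j},\qquad|x_1|\le1+e\min\{1+Z^*,\tau^{-1/p}\}. \tag{16}$$

We claim that this bound on $|x_1|$ is $o(\hat T)$ as $T\to\infty$, uniformly in $\lambda\in F$. Let $\eta=\min_{\lambda\in F}|1/\lambda-1/p|$, which is positive.

- If $\lambda<p$, then $\tau^{-1/p}/\hat T=8\tau^{1/\lambda-1/p}\log T\le8T^{-3\eta}\log T$.
- If $\lambda>p$, then $U\ge T^{1-1/p+\eta}/\log T$, so $\log(1+Z^*)=o(U)$. On the other hand, $\log\hat T\ge U/j$ by (11).

This proves the claim. The next period is in mode 2 and has length $\hat T$. By (9) and (16), at its end
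$$|x|\le\big(\hat T^{j}+o(\hat T)\big)\exp\big(-\hat T+o(\hat T)\big).$$
This is at most $1$ once $T$ exceeds some $T^*$ that depends only on $F$, $j$, $p$ and $r$. ∎

## References

[1] E. D. Sontag, "Comments on integral variants of ISS," *Systems & Control Letters*, vol. 34, 1998.

[2] M. Arcak, D. Angeli, and E. D. Sontag, "A unifying integral ISS framework for stability of nonlinear cascades," *SIAM J. Control Optim.*, vol. 40, 2002.

[3] D. Angeli, E. D. Sontag, and Y. Wang, "A characterization of integral input-to-state stability," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[4] D. Angeli, E. D. Sontag, and Y. Wang, "Further equivalences and semiglobal versions of integral input to state stability," *Dynamics and Control*, vol. 10, 2000.

[5] B. Jayawardhana, E. P. Ryan, and A. R. Teel, "Bounded-energy-input convergent-state property of dissipative nonlinear systems: An iISS approach," *IEEE Trans. Autom. Control*, vol. 55, 2010.

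[6] H. Haimovich and J. L. Mancilla-Aguilar, "A characterization of integral ISS for switched and time-varying systems," arXiv:1702.00057, 2017.

[7] J. L. Mancilla-Aguilar, J. E. Rojas-Ruiz, and H. Haimovich, "Characterization of integral input-to-state stability for nonlinear time-varying systems of infinite dimension," arXiv:2205.15993, 2022.

[8] C. M. Kellett and P. M. Dower, "Input-to-state stability, integral input-to-state stability, and $\mathcal L_2$-gain properties: Qualitative equivalences and interconnected systems," arXiv:1405.0134, 2014.

[9] C. M. Kellett, P. M. Dower, and H. Ito, "Relationships between subclasses of integral input-to-state stability," *IEEE Trans. Autom. Control*, vol. 62, pp. 2476–2482, 2017.

[10] B. Jacob, R. Nabiullin, J. R. Partington, and F. L. Schwenninger, "Infinite-dimensional input-to-state stability and Orlicz spaces," *SIAM J. Control Optim.*, vol. 56, pp. 868–889, 2018.

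[11] S. Arora, P. Preußler, and F. L. Schwenninger, "ISS and integral ISS coincide for linear systems with bounded inputs," arXiv:2609.40348, 2026.

[12] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, pp. 63–89, 1934.
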